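# Small-Norm Factorization on Hyperbolic Space and its Application to Polynomial-Time Link Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic embeddings predict links through a logistic function of the distance, and they are fitted by non-convex optimization. This paper gives a polynomial-time algorithm that predicts almost as well as the best hyperbolic embedding of $n$ entities from $n\,\mathrm{polylog}\,n$ observations, whatever the dimension, the radius and the data distribution. It rests on a factorization theorem: at inverse temperature $\beta<2$, the largest max-norm of a matrix of link probabilities is $\Theta(\log^2n)$. This quantity stays polylogarithmic at $\beta=2$ and becomes a power of $n$ for every $\beta>2$. For $\beta<2$, the excess risk from $m$ observations is $O(\log^2n\sqrt{n/m})$, which is optimal up to the logarithmic factor. For each fixed $\beta\ge2$, $\tilde O(n/\varepsilon^\beta)$ observations give excess risk $\varepsilon$. The same bounds hold online.

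## 1 Introduction

### 1.1 Background

Hyperbolic space is a standard latent space for networks and hierarchies [11, 12, 15]. Each entity receives a point in the $D$-dimensional hyperbolic space $\mathbb H^D$, and the probability of a link decreases with the distance $d$:

$$
P_{ij}=F_\beta\big(d(x_i,x'_j)-a_i-b_j\big),\qquad F_\beta(t):=\frac1{1+e^{\beta t}}.\tag{1}
$$

The usual undirected model has $x'_i=x_i$ and a common threshold $a_i+b_j=\theta$. We also allow separate row and column points, and individual offsets. Let $\mathcal P_\beta(n)$ be the set of all $n\times n$ matrices of the form (1), with no restriction on $D$, the points or the offsets. We call them *link matrices*.

The points are normally fitted by gradient methods, with no guarantee of reaching a good solution. A convex relaxation through Lorentz Gram matrices exists [24], but the error bounds obtained from these matrices grow exponentially with the radius $R$ of the embedding [21, 22]. The radius is not small in the intended applications. In the standard low-distortion embedding of a tree it grows linearly with the depth [17, 18], and the depth can be of order $n$. This leaves the following question.

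**Problem.** Can a polynomial-time algorithm predict links almost as well as the best hyperbolic embedding, from a nearly linear number of observations, without any bound on the radius or the dimension?

### 1.2 Contribution of This Paper

We answer this question affirmatively for every fixed $\beta$.

**a) The Max-Norm of Link Matrices.** For $\beta<2$, every link matrix is exactly a matrix of inner products between Euclidean vectors of length $O(\log n)$. Its max-norm is therefore $O(\log^2n)$, and this order is attained already in $\mathbb H^2$. We also locate the temperature at which the phenomenon ends: the worst-case max-norm is polylogarithmic if and only if $\beta\le2$. For larger $\beta$, an approximate factorization of small norm still exists.

**b) Link Prediction in Polynomial Time.** A semidefinite algorithm reaches excess risk $\varepsilon$ against all of $\mathcal P_\beta(n)$ from $\tilde O(n/\varepsilon^{\max\{2,\beta\}})$ observations. The data need not come from the model and may arrive adversarially. If some embedding explains the labels with margin $\Delta$, the algorithm makes $O(n\log^4n/\Delta^2)$ mistakes. Up to logarithmic factors, the first bound is optimal for $\beta\le2$ and the second for $\Delta\ge n^{-1/2}$, even among inefficient algorithms.

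The algorithm is improper: it outputs link probabilities rather than points of $\mathbb H^D$.

### 1.3 Related Work

The closest guarantees are due to Suzuki et al. Their first bounds are exponential in $R$ [21, 22]. For example, [21] gives $e^{2R}\sqrt{n\log n/m}$ for triplet data. Their later bounds [23] are polynomial in $R$, but in the worst case they need a sample size proportional to the number of pairs. These results concern an empirical risk minimizer over embeddings.

If running time is ignored, a nearly linear sample size at fixed accuracy can be obtained by combining hyperbolic dimension reduction [2] with parameter counting as in [1]. The obstacle is thus computational. Reconstruction methods are known for complete distance data [17] and for chordal observation patterns [16], but they do not cover arbitrary noisy labels.

The strongest efficient baseline that we can assemble from earlier work is the following. The hyperbolic distance is of negative type [5], so the matrix of logits has max-norm $O(R)$ when the radius and the offsets are $O(R)$. Max-norm learning [3, 20] then needs $O(nR^2/\varepsilon^2)$ observations for Lipschitz losses that are convex in the logit. This is no better than learning each pair separately once $R\ge\sqrt n$, and it does not cover the absolute or squared error of the probability. To our knowledge, no efficient nearly linear guarantee free of both $R$ and $D$ was known.

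The passage from a factorization to a learning algorithm is established [8, 9, 20], and we use the log-determinant regularizer of Christiano [4]. Relaxing a sigmoidal model to a norm ball goes back to [19]. Factorization norms of radial kernels on homogeneous trees are studied in [6]. Our contribution is the factorization of link matrices and its sharpness.

## 2 Hyperbolic Space and its Link Matrices

Throughout, $n\ge2$. The positive constants $C,c$ are universal, while $C_\beta,c_\beta$ depend only on $\beta$. We write $\|M\|_\infty$ for the largest absolute entry of $M$.

### 2.1 Half-Space Model of Hyperbolic Space

We use the model $\mathbb H^D=\{(w,h):w\in\mathbb R^{D-1},\ h>0\}$, in which

$$
2\cosh d\big((w,h),(w',h')\big)=\frac{|w-w'|^2+h^2+h'^2}{hh'}.\tag{2}
$$

The exponential of the distance has an expression of the same shape.

**Lemma 1.** *Let $x_i=(w_i,h_i)$ and $x'_j=(w'_j,h'_j)$ be finitely many points of $\mathbb H^D$. There are Euclidean vectors $u_i,v_j$ such that*

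$$
e^{d(x_i,x'_j)}=\frac{|u_i-v_j|^2}{h_ih'_j}.
$$

This is close in spirit to the theory of kernels of hyperbolic type [14]. See Appendix A.1 for a direct proof.

### 2.2 The Max-Norm

**Definition 1.** The *max-norm* of a real matrix $M$ is

$$
\gamma_2(M):=\min\Big\{\max_i|p_i|\,\max_j|p'_j|\ :\ M_{ij}=\langle p_i,p'_j\rangle\Big\},
$$

where the vectors lie in a Euclidean space of any dimension.

We use the following standard facts; see [13, 20] for background.

- **(N1)** $\gamma_2$ is a norm. It does not increase when rows or columns are permuted, deleted or repeated, or when zero rows or columns are added.
- **(N2)** It is submultiplicative under entrywise products. The max-norm of a block-diagonal matrix is the largest max-norm of its blocks.
- **(N3)** An $n\times n$ matrix satisfies $\|M\|_{\mathrm{tr}}/n\le\gamma_2(M)\le\sqrt n\,\|M\|_\infty$.

### 2.3 Difficulties in Factorizing a Link Matrix

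The matrix $[\cosh d(x_i,x'_j)]$ has an obvious factorization, but its max-norm can be of order $e^{2R}$. The matrix $[e^{-d(x_i,x'_j)}]$ has max-norm at most one, but its entries are exponentially small near a large threshold. Neither yields a useful polynomial expansion of (1).

Lemma 1 turns the problem into one about Euclidean distances. These distances can occupy an arbitrarily wide range of scales, and the scale that matters for a pair depends on the heights and offsets of both endpoints. We write the link function as a signed mixture of Gaussian kernels over all scales. We then split the points recursively, so that each step needs only $O(\log n)$ scales.

### 2.4 Factorization of Link Matrices

**Theorem 1.** *Let $P\in\mathcal P_\beta(n)$.*

1. *If $0<\beta<2$, then $\gamma_2(P)\le C_\beta\log^2n$.*
2. *If $\beta\ge2$ and $0<\varepsilon\le1/e$, there is a matrix $M$ with $\|M-P\|_\infty\le\varepsilon$ and*
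$$
\gamma_2(M)\le C_\beta\,\varepsilon^{1-\beta/2}\log^2(1/\varepsilon)\log^2n.
$$

**Remark 1.** At $\beta=2$, taking $\varepsilon=1/(2n)$ and applying (N3) to $P-M$ gives $\gamma_2(P)\le C\log^4n$.

**Remark 2.** In the convention of [12], the temperature is $1/(2\beta)$. The first case therefore covers all temperatures above $1/4$.

See Appendix A for the proof.

## 3 Theoretical Analysis

This section derives the learning guarantees and examines their sharpness. The proofs are in Appendix B.

### 3.1 Link Prediction in Polynomial Time

We begin with the online setting. In round $t=1,\dots,T$, the learner receives a pair $(i_t,j_t)$ and predicts $\hat p_t\in[0,1]$. It then receives a convex 1-Lipschitz loss $\ell_t:[0,1]\to\mathbb R$, whose subgradients it can compute. Examples are $|p-y_t|$ and $(p-y_t)^2/2$ for a label $y_t\in\{0,1\}$.

Let $\operatorname{clip}$ be the projection onto $[0,1]$. The extension

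$$
\bar\ell_t(u):=\ell_t(\operatorname{clip}u)+|u-\operatorname{clip}u|
$$

is convex and 1-Lipschitz on $\mathbb R$. Let $\mathcal X$ be the set of positive semidefinite $2n\times2n$ matrices with diagonal entries at most one, and write $X[i,j]:=X_{i,n+j}$.

> **Algorithm 1** (parameters $B,\eta>0$). For $t=1,\dots,T$:
>
> 1. Compute $\tilde X_t$ with $\|\tilde X_t-X_t\|_\infty\le\eta$, where
> $$X_t:=\operatorname*{argmin}_{X\in\mathcal X}\ \eta\sum_{s<t}g_sX[i_s,j_s]-\log\det(I+X).$$
> 2. Receive $(i_t,j_t)$ and predict $\hat p_t=\operatorname{clip}(B\tilde X_t[i_t,j_t])$.
> 3. Let $g_t$ be a subgradient of $\bar\ell_t$ at $B\tilde X_t[i_t,j_t]$.

Step 1 is a convex program, solvable to the required accuracy in polynomial time. No hyperbolic coordinates are stored, so neither the time nor the numerical precision depends on $R$ or $D$.

**Theorem 2.** *Let $B$ be the max-norm bound in Theorem 1, and put $\varepsilon=0$ if $\beta<2$. With $\eta=\sqrt{n/(2T)}$, Algorithm 1 satisfies, on every sequence,*

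$$
\sum_{t=1}^T\ell_t(\hat p_t)-\inf_{P\in\mathcal P_\beta(n)}\sum_{t=1}^T\ell_t(P_{i_tj_t})\le7B\sqrt{nT}+\varepsilon T.
$$

Now suppose that observations $(i,j,y)$ are drawn independently from an arbitrary distribution. For a loss $\ell(p,y)$ that is convex and 1-Lipschitz in $p$, define the risk $\mathcal L(P):=\mathbb E\,\ell(P_{ij},y)$.

**Corollary 1.** *For $0<\varepsilon\le1/e$, a polynomial-time algorithm returns $\hat P$ with*

$$
\mathbb E\,\mathcal L(\hat P)\le\inf_{P\in\mathcal P_\beta(n)}\mathcal L(P)+\varepsilon
$$

*from $m$ observations, provided that*

$$
m\ge C_\beta\,n\log^4n\times
\begin{cases}\varepsilon^{-2}&(\beta<2),\\ \varepsilon^{-\beta}\log^4(1/\varepsilon)&(\beta\ge2).\end{cases}
$$

**Remark 3 (cross-entropy).** For $\delta\le1/2$, replacing $p$ by $\delta+(1-2\delta)p$ makes the cross-entropy $1/\delta$-Lipschitz and increases it by at most $2\delta$. Taking $\delta=\varepsilon/4$ shows that Corollary 1 also holds for cross-entropy, with $\varepsilon^2$ in place of $\varepsilon$ in the sample size.

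**Remark 4 (unknown link function).** Let $F:\mathbb R\to[0,1]$ be nonincreasing and $L$-Lipschitz, and let $Z$ be a standard logistic variable. Then

$$
\mathbb E\,F(t+Z/\beta)=F(+\infty)+\int(-F'(\tau))\,F_\beta(t-\tau)\,d\tau.
$$

This function is within $2L/\beta$ of $F$, and the weights $-F'\ge0$ have total mass at most one. Apply Theorem 1 to the translates of $F_\beta$, with $\beta$ of order $L/\varepsilon$. It follows that $C_{L,\varepsilon}\,n\log^4n$ observations suffice to compete with all embeddings and all such link functions at once.

For separable data, the dependence on the margin is polynomial. We say that labels $y_t\in\{\pm1\}$ have *hyperbolic margin* $\Delta$ if some points and offsets satisfy

$$
y_t\big(a_{i_t}+b_{j_t}-d(x_{i_t},x'_{j_t})\big)\ge\Delta\quad\text{for all }t.
$$

**Theorem 3.** *For $0<\Delta\le1$, a polynomial-time online algorithm makes at most $Cn\log^4n/\Delta^2$ mistakes on every sequence with hyperbolic margin $\Delta$.*

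### 3.2 Comparison with Lower Bounds

The following bounds apply to all learners, regardless of running time.

**Proposition 1.**

1. *For every $\beta>0$ and $m\ge n$, every learner has expected excess absolute loss at least $\frac1{16}\sqrt{n/m}$ on some distribution.*
2. *For $\Delta\le1/3$, every learner makes at least $cn\min\{n,\Delta^{-2}\}$ expected mistakes on some sequence with hyperbolic margin $\Delta$.*

Next, neither the order $\log^2n$ nor the threshold $\beta=2$ in Theorem 1 can be improved. Put $\Gamma_\beta(n):=\sup_{P\in\mathcal P_\beta(n)}\gamma_2(P)$.

**Theorem 4.** *For every $\beta>0$, we have $\Gamma_\beta(n)\ge c\log^2n$. This holds already for $D=2$ and a common threshold.*

**Theorem 5.** *For every $\beta>2$, we have $\Gamma_\beta(n)\ge c_\beta n^{c_\beta}$. This holds already for $D\le1+\log_2n$ and a common threshold.*

The two bounds have different causes. Theorem 4 multiplies the complexity of a binary hierarchy by that of a linear order. Theorem 5 comes from the pole of $1/(1+q^\beta)$ at $q=e^{\mathrm i\pi/\beta}$, which enters the right half-plane as $\beta$ passes 2.

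## 4 Conclusion and Future Work

At any fixed temperature, the predictions of the best hyperbolic embedding can be matched in polynomial time from nearly linearly many observations. Neither the radius nor the dimension enters the bound.

Three questions remain. First, for $\beta<2$ our excess risk is a factor $\log^2n$ above the lower bound, and Theorem 4 shows that a better max-norm estimate cannot remove it. Second, for $\beta>2$ we do not know whether an efficient algorithm can reach $\tilde O(n/\varepsilon^2)$. Theorem 5 is a bound on a norm and does not prove computational hardness. Third, our method does not return an embedding, and it is open which guarantees survive when one is required.

## A Appendix: Derivation of the Factorization

In this section we prove Theorem 1. Our Fourier convention on $\mathbb R$ is $\hat f(\omega)=\int f(t)e^{\mathrm i\omega t}dt$.

### A.1 From Hyperbolic to Euclidean Distances

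*Proof of Lemma 1.* The distance of $\mathbb H^D$ is conditionally negative definite [5], so $e^{-d}$ is a positive definite kernel by Schoenberg's theorem. Hence there are unit vectors $\phi_i,\phi'_j$ with $\langle\phi_i,\phi'_j\rangle=e^{-d(x_i,x'_j)}$. Put

$$
u_i=\Big(w_i,\ \frac{h_i\phi_i}{\sqrt2},\ \frac{h_i}{\sqrt2},\ 0\Big),\qquad
v_j=\Big(w'_j,\ \frac{h'_j\phi'_j}{\sqrt2},\ 0,\ \frac{h'_j}{\sqrt2}\Big).
$$

Writing $d=d(x_i,x'_j)$ and using (2), we get

$$
|u_i-v_j|^2=|w_i-w'_j|^2+h_i^2+h_j'^2-h_ih'_je^{-d}=h_ih'_j(2\cosh d-e^{-d})=h_ih'_je^d.\qquad\square
$$

### A.2 Three Elementary Factorizations

**Lemma 2.** *Let $a,b\in\mathbb R^n$, and let $u_i,v_j$ be Euclidean vectors.*

1. *For $\lambda\ge0$, $\gamma_2[\exp(-\lambda|u_i-v_j|^2)]\le1$.*
2. *For a real Schwartz function $\kappa$, $\gamma_2[\kappa(a_i+b_j)]\le\|\hat\kappa\|_1$.*
3. *For a $C^1$ function $f$ with $f(+\infty)=0$, $\gamma_2[f(a_i+b_j)]\le C\|f'\|_1\log n$.*

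*Proof.* Part 1 holds because the Gaussian kernel is positive definite with unit diagonal.

For part 2, Fourier inversion gives $\kappa(t)=\frac1{2\pi}\int|\hat\kappa(\omega)|\cos(\omega t+\vartheta_\omega)\,d\omega$ for suitable phases $\vartheta_\omega$. Each matrix $[\cos(\omega a_i+\omega b_j+\vartheta_\omega)]$ consists of inner products of unit vectors in $\mathbb R^2$.

For part 3, write $f(t)=-\int f'(\tau)\mathbf 1[t\le\tau]\,d\tau$. Each matrix $\mathbf 1[a_i+b_j\le\tau]$ arises from the triangular 0/1 matrix of order $n+1$ by the operations in (N1). The triangular matrix of order $2^k$ consists of two diagonal copies of the one of order $2^{k-1}$ and one all-ones block. By (N2) and induction, its max-norm is at most $k+1$. $\square$

### A.3 Recursion over Scales

The next lemma is a variant of the decompositions used in nearest neighbor search [7].

**Lemma 3.** *Let $S$ be a set of $N\ge2$ distinct points in a Euclidean space. There are $o\in S$, $\rho>0$, and a partition of $S$ into parts $A_1,\dots,A_k,O$, with $O$ possibly empty, such that:*

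- *every part has at most $N/2$ points;*
- *every point of $A:=\bigcup_lA_l$ is within distance $2\rho$ of $o$;*
- *points in different parts are more than $\rho/N$ apart.*

*Proof.* Let $\rho$ be the least radius of a closed ball that is centered in $S$ and contains more than $N/2$ points of $S$. Let $o$ be its center. Since $N\ge2$, we have $\rho>0$.

Join two points if their distance is at most $\rho/N$. Each connected component has diameter less than $\rho$, so it has at most $N/2$ points by the minimality of $\rho$. Let $A_1,\dots,A_k$ be the components that meet the ball. They lie within distance $2\rho$ of $o$. Let $O$ be the union of the other components. It is disjoint from the ball, so $|O|<N/2$. $\square$

Put $G(t):=\exp(-e^t)$ and $g(t):=-G'(t)=e^{t-e^t}$. For a real Schwartz function $\kappa$, define

$$
H_\kappa:=\kappa*G,\qquad \mathcal N(\kappa):=\|\kappa\|_1+\|\hat\kappa\|_1.
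$$

Since $g$ is a probability density bounded by one,

$$
H_\kappa(+\infty)=0,\qquad\|H_\kappa'\|_1\le\|\kappa\|_1,\qquad\sup|H_\kappa'|\le\|\kappa\|_1.\tag{3}
$$

**Lemma 4.** *Let $q_{ij}=|u_i-v_j|^2>0$ for $1\le i,j\le n$, and let $a,b\in\mathbb R^n$. The matrix $M_{ij}=H_\kappa(\log q_{ij}+a_i+b_j)$ satisfies*

$$
\gamma_2(M)\le C\,\mathcal N(\kappa)\log^2n.
$$

*Proof.* By continuity we may assume that the $2n$ points are distinct. For a subset $S$ of them, let $M^S$ be the submatrix whose row and column points lie in $S$. It has no entries if $|S|\le1$.

Otherwise, apply Lemma 3 to $S$. The matrix $M^S$ is the sum of a block-diagonal matrix, with blocks $M^{A_1},\dots,M^{A_k},M^O$, and a *cross matrix*, supported on pairs in different parts. We claim that the cross matrix has max-norm at most $C\mathcal N(\kappa)\log n$. Given the claim, (N2) yields

$$
\gamma_2(M^S)\le\max_{\text{parts }S'}\gamma_2(M^{S'})+C\mathcal N(\kappa)\log n.
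$$

The recursion has depth at most $\log_2(2n)$, so the lemma follows.

To prove the claim, call a point of $S$ *far* if its distance from $o$ exceeds $4n\rho$, and *near* otherwise. All far points lie in $O$. A pair in different parts therefore consists either of two near points, or of one point of $A$ and one far point.

**Two near points.** Let $E$ be the set of such pairs $(i,j)$ in different parts. Its indicator matrix is an all-ones rectangle minus a block-diagonal matrix of all-ones blocks, so $\gamma_2(\mathbf 1_E)\le2$. On $E$ we have

$$
q_-:=\frac{\rho^2}{4n^2}\le q_{ij}\le64n^2\rho^2=:q_+.
$$

A change of variables in the convolution gives

$$
M_{ij}=\int\kappa(s+a_i+b_j)\exp(-e^{-s}q_{ij})\,ds.
$$

Set $s_-=\log(q_-/n)$ and $s_+=\log(nq_+)$, so that $s_+-s_-=\log(256n^6)$. On $E$, the exponential factor is at most $e^{-n}\le1/n$ for $s<s_-$, and it is within $1/n$ of one for $s>s_+$. Hence, on $E$,

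$$
M_{ij}=\int_{s_-}^{s_+}\kappa(s+a_i+b_j)\exp(-e^{-s}q_{ij})\,ds+\int_{s_++a_i+b_j}^\infty\kappa(\tau)\,d\tau+Z_{ij},
$$

where $|Z_{ij}|\le\|\kappa\|_1/n$. Put $Z_{ij}=0$ off $E$, and regard the other two terms as matrices defined on all pairs.

The first term has max-norm at most $(s_+-s_-)\|\hat\kappa\|_1$, by parts 1 and 2 of Lemma 2 and (N2). The second has max-norm at most $C\|\kappa\|_1\log n$, by part 3. The third has max-norm at most $\|\kappa\|_1$, by (N3). Multiplying entrywise by $\mathbf 1_E$ at most doubles the total.

**One point of $A$ and one far point.** Consider the rectangle of pairs with $u_i\in A$ and $v_j$ far. There $|u_i-o|\le|v_j-o|/(2n)$, and so

$$
\big|\log q_{ij}-\log|v_j-o|^2\big|\le2/n.
$$

Put $b'_j=b_j+\log|v_j-o|^2$. By (3), $M_{ij}$ differs from $H_\kappa(a_i+b'_j)$ by at most $2\|\kappa\|_1/n$. Part 3 of Lemma 2, together with (3) and (N3), bounds the max-norm of this rectangle by $C\|\kappa\|_1\log n$. The rectangle with $u_i$ far and $v_j\in A$ is treated in the same way.

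Adding the three contributions proves the claim. $\square$

### A.4 The Logistic Link as a Mixture

*Proof of Theorem 1.* By Lemma 1, after absorbing the heights into the offsets and renaming them, we have

$$
P_{ij}=F_\beta\big(\log|u_i-v_j|^2+a_i+b_j\big).
$$

By Lemma 4, it suffices to represent or approximate $F_\beta$ by some $H_\kappa$ and to bound $\mathcal N(\kappa)$.

Let $\psi(\omega)=\pi\omega/\sinh(\pi\omega)$. The logistic density $-F_\beta'$ has Fourier transform $\psi(\omega/\beta)$, and $\hat g(\omega)=\Gamma(1+\mathrm i\omega)$. Define

$$
K(\omega):=\frac{\psi(\omega/\beta)}{\Gamma(1+\mathrm i\omega)}.
$$

This function is holomorphic on the strip $|\operatorname{Im}\omega|\le\min\{1,\beta\}/2$. On that strip,

$$
|\psi(\omega/\beta)|\le C_\beta(1+|\omega|)e^{-\pi|\operatorname{Re}\omega|/\beta},\qquad
|\Gamma(1+\mathrm i\omega)|^{-1}\le Ce^{\pi|\operatorname{Re}\omega|/2},
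$$

where the second bound follows from Stirling's formula. Cauchy's estimates give, for real $\omega$ and each $k\ge0$,

$$
|K^{(k)}(\omega)|\le C_{\beta,k}(1+|\omega|)\,e^{\pi(1/2-1/\beta)|\omega|}.\tag{4}
$$

Moreover $K(-\omega)=\overline{K(\omega)}$ for real $\omega$.

**The case $\beta<2$.** By (4), $K=\hat\kappa$ for a real Schwartz function $\kappa$ that depends only on $\beta$. Then $-H_\kappa'=\kappa*g=-F_\beta'$. Both functions vanish at $+\infty$, so $H_\kappa=F_\beta$. This proves part 1.

**The case $\beta\ge2$.** Put $\Omega=(\beta/\pi)\log(1/\varepsilon)$. Choose an even smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-\Omega,\Omega]$, vanishes outside $[-\Omega-1,\Omega+1]$, and satisfies $|\chi'|\le2$. Define $\kappa$ by $\hat\kappa=\chi K$.

The Cauchy–Schwarz inequality and Plancherel's theorem give $\|\kappa\|_1\le C(\|\hat\kappa\|_2+\|\hat\kappa'\|_2)$. Hence, by (4),

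$$
\mathcal N(\kappa)\le C_\beta\,\Omega^2e^{\pi(1/2-1/\beta)\Omega}\le C_\beta\,\varepsilon^{1-\beta/2}\log^2(1/\varepsilon).
$$

Furthermore,

$$
F_\beta(t)-H_\kappa(t)=\frac1{2\pi}\int(1-\chi(\omega))\,\psi(\omega/\beta)\,\frac{e^{-\mathrm i\omega t}}{\mathrm i\omega}\,d\omega,
$$

because both sides have the same derivative and vanish at $+\infty$. Therefore

$$
\sup_t|F_\beta(t)-H_\kappa(t)|\le\frac1\pi\int_{\log(1/\varepsilon)}^\infty\frac{dx}{\sinh x}\le\frac{2\varepsilon}{\pi(1-e^{-2})}\le\varepsilon.
$$

This proves part 2. $\square$

## B Appendix: Proofs

### B.1 Learning Guarantees

The following lemma is the log-determinant argument of [4], in the form that we need.

**Lemma 5.** *For any sequence $g_t\in[-1,1]$ and any $X\in\mathcal X$, the matrices in Step 1 of Algorithm 1 satisfy*

$$
\sum_tg_t\big(\tilde X_t[i_t,j_t]-X[i_t,j_t]\big)\le\frac{2n}\eta+5\eta\sum_t|g_t|.
$$

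*Proof.* Let $\Phi(X)=-\log\det(I+X)$. Hadamard's inequality gives $-2n\log2\le\Phi\le0$ on $\mathcal X$. For $Y=I+X$ and a symmetric matrix $V$,

$$
|V_{ab}|\le\sqrt{Y_{aa}Y_{bb}}\;\|Y^{-1/2}VY^{-1/2}\|_F\le2\sqrt{\nabla^2\Phi(X)[V,V]}.
$$

Thus $\Phi$ is $\frac14$-strongly convex with respect to $\|\cdot\|_\infty$. In particular, solving Step 1 to objective accuracy $\eta^2/8$ gives the required entrywise accuracy.

Adding the strong convexity inequalities of two consecutive objectives at their minimizers gives $\|X_t-X_{t+1}\|_\infty\le4\eta|g_t|$. The be-the-leader inequality gives

$$
\sum_tg_t\big(X_{t+1}[i_t,j_t]-X[i_t,j_t]\big)\le\frac{\Phi(X)-\Phi(X_1)}\eta\le\frac{2n}\eta.
$$

Since $\|\tilde X_t-X_{t+1}\|_\infty\le5\eta$, the lemma follows. $\square$

If $\gamma_2(M)\le B$, then $M_{ij}=BX[i,j]$ for some $X\in\mathcal X$. Indeed, we can take the Gram matrix of the $2n$ vectors in a balanced factorization of $M/B$.

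*Proof of Theorem 2.* Fix $P$. Let $M$ be given by Theorem 1, with $M=P$ if $\beta<2$, and write $M_{ij}=BX[i,j]$. Then

$$
\begin{aligned}
\ell_t(\hat p_t)-\ell_t(P_{i_tj_t})
&\le\bar\ell_t(B\tilde X_t[i_t,j_t])-\bar\ell_t(M_{i_tj_t})+\varepsilon\\
&\le Bg_t\big(\tilde X_t[i_t,j_t]-X[i_t,j_t]\big)+\varepsilon.
\end{aligned}
$$

Sum over $t$ and apply Lemma 5. For the stated $\eta$, we have $2n/\eta+5\eta T\le7\sqrt{nT}$. $\square$

*Proof of Corollary 1.* Run Algorithm 1 on the $m$ observations and return

$$
\hat P_{ij}=\frac1m\sum_{t=1}^m\operatorname{clip}(B\tilde X_t[i,j]).
$$

The matrix $\tilde X_t$ is independent of the $t$-th observation. By convexity, the expected excess risk is at most the bound of Theorem 2 divided by $m$. Use accuracy $\varepsilon/2$ in Theorem 1 when $\beta\ge2$. Then $m\ge196B^2n/\varepsilon^2$ suffices in both cases. $\square$

*Proof of Theorem 3.* Let $P$ be the link matrix with $\beta=1$ of the points and offsets that realize the margin. Put $M_{ij}=2P_{ij}-1$. Then

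$$
y_tM_{i_tj_t}\ge\tanh(\Delta/2)\ge\Delta/3,
$$

and $\gamma_2(M)\le B:=C\log^2n$ by Theorem 1.

Use Step 1 with $\eta=\Delta/(30B)$ and predict the sign of $\tilde X_t[i_t,j_t]$. Set $g_t=-y_t$ after a mistake and $g_t=0$ otherwise. Compare with the matrix $X\in\mathcal X$ that represents $M/B$. Each mistake contributes at least $\Delta/(3B)$ to the left side in Lemma 5. The number $k$ of mistakes therefore satisfies

$$
\frac{k\Delta}{3B}\le\frac{60nB}\Delta+\frac{k\Delta}{6B},
$$

which gives $k\le360nB^2/\Delta^2$. $\square$

### B.2 Lower Bounds for Learning

*Proof of Proposition 1.* For part 1, take a large threshold $\theta$ and put each $x_i$ at distance $0$ or $2\theta$ from $x'_1$. As $\theta\to\infty$, the first column of $P$ approaches any prescribed 0/1 vector.

For $\tau\in\{\pm1\}^n$, draw $i$ uniformly, set $j=1$, and let $y=1$ with probability $\frac12+\tau_i\delta$, where $\delta=\frac18\sqrt{n/m}$. The excess absolute loss is

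$$
\frac{2\delta}n\sum_i\Big|\hat P_{i1}-\frac{1+\tau_i}2\Big|.
$$

Flipping one $\tau_i$ changes the law of the sample by Kullback–Leibler divergence at most $16m\delta^2/n=1/4$, and hence by total variation at most $1/2$. Averaged over $\tau$, each term of the sum thus has expectation at least $1/4$. The expected excess is at least $\delta/2$.

For part 2, let $k=\min\{n,\lfloor1/(9\Delta^2)\rfloor\}$, and choose orthonormal tangent vectors $e_1,\dots,e_k$ at a base point. Given $\tau\in\{\pm1\}^{n\times k}$, place $x'_j$ at distance one in direction $e_j$, and $x_i$ at distance one in direction $k^{-1/2}\sum_j\tau_{ij}e_j$. The hyperbolic law of cosines gives

$$
\cosh d(x_i,x'_j)=\cosh^21-\tau_{ij}\sinh^21/\sqrt k.
$$

Define $\theta>0$ by $\cosh\theta=\cosh^21$. Both $\theta$ and the distances lie in $[0,2]$, so

$$
\tau_{ij}\big(\theta-d(x_i,x'_j)\big)\ge\frac{\sinh^21}{\sqrt k\,\sinh2}\ge\frac1{3\sqrt k}\ge\Delta.
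$$

Presenting these $nk$ pairs with independent uniform labels forces $nk/2$ expected mistakes. $\square$

### B.3 Sharpness of the Order $\log^2n$

We use two observations here and in B.4. First, $\Gamma_\beta(n)$ is nondecreasing in $n$, and it also bounds the max-norm of limits of link matrices. Second, let $f$ be a function on a finite abelian group, with normalized Fourier coefficients $\hat f$. The matrix $[f(z-z')]$ is diagonalized by the characters, so (N3) gives

$$
\gamma_2[f(z-z')]\ge\sum_\xi|\hat f(\xi)|.\tag{5}
$$

*Proof of Theorem 4.* Since $\Gamma_\beta(n)\ge1/2$, we may assume $n\ge64$. Put $k=\lfloor\frac13\log_2n\rfloor$, $N=2^k$ and $L=kN$. Index the rows by $(z,s)$ and the columns by $(z',t)$, where $z,z'\in\{0,1\}^k$ and $s,t\in\{0,\dots,L-1\}$. There are $2^kL\le n$ of each. Let $\nu(z,z')$ be the length of the longest common prefix of $z$ and $z'$. For an integer $b$, define the matrix

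$$
T_b:=\mathbf 1\big[s-t+b<N\nu(z,z')\big].
$$

**Realization in $\mathbb H^2$.** Let $\lambda\to\infty$, and put $\alpha=3k+2$ and $w(z)=\sum_{l=1}^kz_le^{-\lambda l}$. Use the points

$$
x_{(z,s)}=\big(w(z),\ e^{-\lambda(\alpha+2s/N)}\big),\qquad
x'_{(z',t)}=\big(w(z')+e^{-\lambda(k+1)},\ e^{-\lambda(\alpha-2t/N)}\big).
$$

Their horizontal distance is $e^{-\lambda(\nu+1)}(1+o(1))$, and both heights are of smaller order. By (2),

$$
d=\lambda\big(2\alpha+2(s-t)/N-2\nu-2\big)+o(1).
$$

With the common threshold $\theta=\lambda(2\alpha-2-(2b+1)/N)$, we get

$$
d-\theta=\frac{2\lambda}N\Big(s-t+b+\frac12-N\nu\Big)+o(1).
$$

Hence $F_\beta(d-\theta)\to T_b$, and $\gamma_2(T_b)\le\Gamma_\beta(n)$.

**Passing to a group.** Define $f(z,r)=\mathbf 1[r<N\nu(z,0)]$ on $\mathbb Z_2^k\times\mathbb Z_L$, where $0\le r<L$. Checking the cases $s\ge t$ and $s<t$ shows that

$$
f(z-z',\,s-t\bmod L)=T_0-\mathbf 1[s<t]+T_L.
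$$

The middle matrix arises from $T_0$ by fixing two strings with $\nu=0$ and repeating rows and columns. By (5), we obtain $3\Gamma_\beta(n)\ge\sum|\hat f|$.

**Fourier coefficients.** We have

$$
f(z,r)=\sum_{l=1}^k\mathbf 1[z_1=\dots=z_l=0]\;\mathbf 1[(l-1)N\le r<lN].
$$

Let $\xi\in\{0,1\}^k$ have its last nonzero coordinate at position $j$. There are $2^{j-1}$ such $\xi$. For $1\le p<L$ and $\zeta=e^{-2\pi\mathrm ip/k}$,

$$
|\hat f(\xi,p)|=\Big|\sum_{l=j}^k(\zeta/2)^l\Big|\cdot\frac{|\sin(\pi p/k)|}{L\sin(\pi p/L)}\ \ge\ \frac{2^{-j}}3\cdot\frac{|\sin(\pi p/k)|}{\pi p}.
$$

The inequality uses the geometric sum formula, with $|1-(\zeta/2)^{k-j+1}|\ge1/2$ and $|1-\zeta/2|\le3/2$.

On any $k$ consecutive integers, $\sum|\sin(\pi p/k)|\ge\sum\sin^2(\pi p/k)=k/2$. Therefore

$$
\sum|\hat f|\ge\frac k6\sum_{p=1}^{L}\frac{|\sin(\pi p/k)|}{\pi p}\ge\frac k6\sum_{a=1}^N\frac1{2\pi a}\ge\frac{k\log N}{12\pi},
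$$

where the term $p=L$ vanishes. Since $N=2^k$, this is at least $c\log^2n$. $\square$

### B.4 Sharpness of the Threshold $\beta=2$

The proof constructs an approximate eigenfunction of the random walk on the cube, with a non-real eigenvalue. Large pseudospectra of this walk were studied in [10].

*Proof of Theorem 5.* It suffices to treat $n=2^k$ with $k$ large in terms of $\beta$. Put

$$
q_0=e^{\mathrm i\pi/\beta},\qquad\sigma=\operatorname{Re}q_0>0,\qquad\mu=2/\sigma.
$$

**The matrix.** For $z\in\{0,1\}^k$, take $x_z=x'_z=(\sqrt{\mu/k}\,z,\ h)\in\mathbb H^{k+1}$, with common threshold $\theta=-2\log h$. By (2), as $h\to0$ the link matrix tends to $[f(z-z')]$. Here subtraction is modulo two, $|z|$ is the Hamming weight, and

$$
f(z)=\frac1{1+(\mu|z|/k)^\beta}.
$$

Let $W$ be the operator that averages a function on $\{0,1\}^k$ over the $k$ neighbors of a point, and let $Q=\frac\mu2(I-W)$. The character indexed by $z$ is an eigenfunction of $Q$ with eigenvalue $\mu|z|/k$. Thus $(I+Q^\beta)^{-1}$ is convolution with $\hat f$.

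From now on, $\|\cdot\|$ denotes the supremum norm on complex functions, or the induced operator norm. By (5),

$$
\Gamma_\beta(n)\ge\sum|\hat f|=\|(I+Q^\beta)^{-1}\|.\tag{6}
$$

**An approximate eigenfunction.** Put $\zeta=1-\sigma q_0$. Then $|\zeta|^2=1-\sigma^2<1$ and $Q-q_0=\frac\mu2(\zeta-W)$. Fix $\delta\in(0,1/2)$, depending only on $\beta$, such that

$$
\varrho:=\frac{|\zeta|+\delta}{1-\delta}<1,
$$

and let $J=\lfloor\delta k\rfloor$. Define a function $\varphi$ of the Hamming weight $r$ by $\varphi_0=1$, by $\varphi_r=0$ for $r>J$, and by the recurrence

$$
\frac rk\,\varphi_{r-1}+\Big(1-\frac rk\Big)\varphi_{r+1}=\zeta\varphi_r\qquad(0\le r<J).
$$

Then $\varphi_1=\zeta$ and $|\varphi_{r+1}|\le\varrho\max\{|\varphi_r|,|\varphi_{r-1}|\}$. By induction $|\varphi_r|\le\varrho^{r/2}$, and so $\|\varphi\|=1$. The function $(W-\zeta)\varphi$ vanishes except at the weights $J$ and $J+1$. Hence

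$$
\|(Q-q_0)\varphi\|\le\mu\,\varrho^{(J-1)/2}=:\epsilon_k.
$$

**Passing to the power $\beta$.** The operators $e^{-sQ}$, $s\ge0$, are Markov operators and have norm one. The identity

$$
(e^{-sQ}-e^{-sq_0})\varphi=-\int_0^se^{-(s-t)q_0}e^{-tQ}(Q-q_0)\varphi\,dt
$$

gives $\|(e^{-sQ}-e^{-sq_0})\varphi\|\le\epsilon_k\min\{s,1/\sigma\}$. We also have $\|I-e^{-sQ}\|\le\min\{\mu s,2\}$.

Write $\beta=p\alpha$ with $p=\lfloor\beta\rfloor+1$ and $\alpha\in(0,1)$. For $\operatorname{Re}q\ge0$,

$$
q^\alpha=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-sq})\,s^{-1-\alpha}\,ds.
$$

Applying this formula to $Q$ and to $q_0$ yields $\|Q^\alpha\|\le C_\beta$ and $\|(Q^\alpha-q_0^\alpha)\varphi\|\le C_\beta\epsilon_k$. Since $(q_0^\alpha)^p=-1$, we can factor

$$
I+Q^\beta=\Big(\sum_{l=0}^{p-1}q_0^{\alpha(p-1-l)}Q^{\alpha l}\Big)(Q^\alpha-q_0^\alpha).
$$

It follows that $\|(I+Q^\beta)\varphi\|\le C_\beta\epsilon_k$. As $\|\varphi\|=1$, (6) gives

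$$
\Gamma_\beta(n)\ge\frac1{C_\beta\epsilon_k}\ge c_\beta\,\varrho^{-\delta k/2}.
$$

The factor $\varrho^{-\delta k/2}$ is a positive power of $n=2^k$, which completes the proof. $\square$
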